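# Exact sampling with unimodal density ratios in any dimension, for Gaussian scale mixture proposals

Claude

*Autonomous unpublished manuscript*

## Abstract

A\* sampling draws an exact sample from a target $Q$ using a proposal $P$ and the ratio $dQ/dP$. Its runtime bound is exponential in $D_\infty[Q\|P]$ in general, and linear when the ratio is a unimodal function on the real line. We show that unimodality gives an exponential speed-up in every dimension when $P$ is a Gaussian scale mixture with a regular scale, such as a multivariate Student-$t$ or Laplace distribution. Runtime means the expected number of evaluations of the ratio.

For every bounded ratio with convex superlevel sets, we give an exact sampler that needs a near-modal point but no normalising constant. Its runtime is polynomial in $D_\infty[Q\|P]$, in a regularity parameter of $P$, and in the logarithm of a condition number of that point. If the ratio is normalised and symmetric about the origin, and the scale has a power-law lower tail as in the Laplace case, a second exact sampler has runtime $O(1+D_\infty[Q\|P])$. Neither bound involves the dimension.

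## Introduction & Related Work

**Introduction:** Write $D_\infty=\log\sup dQ/dP$. Markou [2] proved that A\* sampling [1] takes $O(1+D_\infty)$ steps when $dQ/dP$ is unimodal on $\mathbb R$. That proof depends on the order of the line, since each evaluation discards everything on one side of a point. We ask whether unimodality still makes exact sampling cheap in arbitrarily high dimension. We call a function on $\mathbb R^d$ *unimodal* if its superlevel sets are convex, and prove three results.

1. A Gaussian conditioned on a convex cone of unknown measure $p$ can be sampled exactly with $\operatorname{poly}(\log\frac{2}{p\varrho})$ membership queries, given a unit vector whose $\varrho$-neighbourhood lies in the cone (Theorem 1 and Corollary 1).
2. Let $P$ be an $L$-regular Gaussian scale mixture. Every bounded unimodal ratio can be sampled exactly with $\operatorname{poly}(L,D_\infty,\log\kappa)$ evaluations, given a near-modal point with condition number $\kappa$ (Theorem 2). The normalising constant may be unknown. Student-$t$ proposals with $\nu\ge1$ degrees of freedom have $L=O(\nu)$.
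3. If the scale has a power-law lower tail, every normalised, symmetric, unimodal ratio can be sampled exactly with $O(1+D_\infty)$ evaluations (Theorem 3).

The difficulty lies in exactness. Let $G$ be a Gaussian matrix with few columns, and let $V(G)$ be the fraction of directions $\theta$ for which $G\theta$ lies in the cone. Choosing such a direction is a low-dimensional problem. However, $G\theta$ has the right law only if $G$ is drawn with weight $V(G)$. Ignoring this weight gives an approximate sample, and correcting it by rejection costs $1/p$.

Our main observation is that the large values of $V$ are dominated by $V^2$, and that drawing $G$ with weight $V^2$ is again a problem about convex cones. The sampler therefore removes its own error by occasionally calling itself on a cone of measure about $p^2$. The recursion has no base case, but it is subcritical.

We count evaluations only. Real arithmetic and draws from explicitly known distributions are free. The polynomials have large degree, and the samplers do not compute the maximiser of a given Gumbel process. Gaussian proposals are covered only in the case of cones.

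**Related work:** Fast exact samplers for unimodal ratios on the line are developed in [2, 3, 4]. A sampler that only selects among independent draws from $P$ needs $e^{D_\infty}$ draws [5]. Random walks sample convex bodies approximately at a cost polynomial in $d$ [6, 7]. Chewi et al. [8] use rounding and rejection for log-concave targets in fixed dimension.

The closest result we know is due to Vence-Nogueira [9]. It shows that a Gaussian tilted by an $\ell$-Lipschitz potential can be sampled exactly at the optimal dimension-free cost $\Theta(\ell e^{\ell^2/8})$. That work also combines pilot estimates, forward and reverse simulation, and a rarely used recursion. We assume unimodality in place of a Lipschitz bound, and obtain polynomial cost.

Correcting an unknown acceptance probability with a Bernoulli factory follows Lee, Doucet and Łatuszyński [10]. The use of hypercontractivity to control random sections follows Klartag and Regev [11].

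## Proof of an exact sampler for convex cones

Throughout, $\gamma$ is the standard Gaussian measure in the relevant dimension and $\xi\sim\gamma$. We write $\gamma|_K$ for the unnormalised restriction to $K$. The unit ball of $\mathbb R^m$ is $\mathbb B$, and $v$ is Lebesgue measure scaled so that $v(\mathbb B)=1$. The uniform law on the unit sphere is $\sigma$. Constants and polynomials are absolute unless stated otherwise.

**Definition 1 (Trials, coins, races).** A *trial with output measure $\nu$* returns a point of each Borel set $E$ with probability $\nu(E)$, and otherwise fails. A *$p$-coin* shows heads with probability $p$, independently on each flip. To *thin* by a coin is to fail unless it shows heads. For a finite measure $\nu$ of mass $|\nu|$, a *race for $\nu$* returns the symbol $\bot$ with probability $1/(1+|\nu|)$, and otherwise a sample from $\nu/|\nu|$.

**Lemma 1 (Operations on coins).** The following coins can be simulated without knowing $p$ or $p'$.

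- (a) A $p/(p+p')$-coin, from $2/(p+p')$ expected flips of a $p$-coin and a $p'$-coin.
- (b) A $Cp$-coin, from at most $9.5C/\varepsilon$ expected flips, if $C>1$ and $Cp\le1-\varepsilon$ for a known $\varepsilon>0$.
- (c) A $\beta/(2p)$-coin, from $O(1/\beta)$ expected flips, if $p\ge\beta$ for a known $\beta\in(0,1/2]$.

*Proof.* For (a), flip a uniformly chosen one of the two coins until a head appears, and report which coin showed it [12]. Part (b) is [13, Theorem 1]. Part (c) is [10, Propositions 1, 2 and 4]. ∎

**Assumption 1 (Cone, interior direction).** $K\ne\mathbb R^d$ is a Borel convex cone given by a membership oracle, and $a$ is a known unit vector in its interior. We put
$$p=\gamma(K),\qquad F(x)=\inf\{h\in\mathbb R: x+ha\in K\}.$$
Let $R\ge2$ be an upper bound on $\mathbb E\max\{F(\xi),0\}$. The algorithm knows neither $p$ nor $R$.

The function $F$ is finite, convex and positively homogeneous. It satisfies $F(x+ha)=F(x)-h$ and $\{F<0\}\subseteq K\subseteq\{F\le0\}$.

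**Lemma 2 (Rounding and walking).** Let $m\ge8$ and $\delta,\eta\in(0,1/2)$. Let $C$ be a convex set with a membership oracle and $\varrho\mathbb B\subseteq C\subseteq\mathbb B$, where $\varrho$ is known.

- (a) With $\operatorname{poly}(m,\log\frac1\varrho)$ queries, we can deterministically find a point $z$ and a centred ellipsoid $E$ with $z+E\subseteq C\subseteq z+m^2E$.
- (b) With at most $\operatorname{poly}(m,\log\frac1{\varrho\delta},\frac1\eta)$ queries, we can simulate a Markov kernel that is reversible for the uniform law on $C$. From any point at distance at least $\delta$ from $\partial C$, it is within $\eta$ of that law in total variation.

*Proof.* Part (a) is the shallow-cut ellipsoid method for centred bodies with a membership oracle, which achieves the factor $(m+1)\sqrt m$ [14, Sections 4.3–4.6].

For (b), use hit-and-run in coordinates where $E$ is the unit ball. By [7, Corollary 1.2], from a point at distance $\delta$ from the boundary, $\tau=O(m^7\log\frac m{\delta\eta})$ steps give total variation error at most $\eta/2$.

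To make a step, use shrinkage [15]. Start with the interval in which the chosen line meets $\mathbb B$, and draw a uniform point from it. If the point is in $C$, move there. Otherwise cut the interval at that point, keep the side containing the current position, and repeat. After $n$ failures, stay put. The cuts depend only on the chord of $C$, and not on the position within it. Given the line, the step therefore resamples uniformly on the chord with a probability depending only on the chord. Hence it is reversible.

Each cut shrinks the expected length by a factor of at least $4/3$, as in [2]. On a chord of length $l$, the cap is thus reached with probability at most $2(3/4)^n/l$. Distance to $\partial C$ is concave on $C$, so an uncapped step multiplies it by less than $t$ with probability at most $t$. Take $t=\eta/(4\tau)$. Except with probability $\eta/4$, all $\tau$ chords then have length at least $\delta t^\tau$. A cap $n=O(\tau\log\frac\tau\eta+\log\frac1\delta)$ therefore changes the law by at most $\eta/2$. ∎

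**Definition 2 (Sections).** Let $G$ be a $d\times m$ matrix of independent standard Gaussians. We define
$$\Theta_G=\{\theta:|\theta|=1,\ G\theta\in K\},\qquad V(G)=\sigma(\Theta_G).$$
Since $G\theta\sim\gamma$ for every unit vector $\theta$, we have $\mathbb EV(G)=p$.

**Lemma 3 (Proposals within a section).** Let $m\ge8$ and $c_0=120$. For almost every $G$ and every $\ell\in(0,2^m]$, there is a function $b=b_{G,\ell}$ on $\Theta_G$ with
$$\frac1{c_0(1+\ell V(G))}\le b(\theta)\le1\qquad\text{for all }\theta\in\Theta_G, \tag{1}$$
for which we can simulate:

- a trial, called an *$\ell$-proposal*, with output measure $\ell\,b(\theta)\,\sigma(d\theta)$ on $\Theta_G$;
- a $b(\theta)$-coin, for any given $\theta\in\Theta_G$.

Each uses at most $\operatorname{poly}(m,H(G))$ queries, where $H\ge0$ and $\mathbb P(H(G)>t)\le13m^2Re^{-t/2}$.

*Proof.* *Step 1: an enclosing body.* Let $C_h=\{c\in\mathbb B:Gc+ha\in K\}$. Then $v(C_0)=V(G)$, and
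$$(h/h')C_{h'}\subseteq C_h\subseteq C_{h'}\qquad\text{for }0<h\le h'. \tag{2}$$
Find the least $h_0\in\{1,2,4,\dots\}$ with $h_0a\pm\sqrt m\,Ge_i\in K$ for all $i$. Then $C_{h_0}=\mathbb B$, so $C_h\supseteq(h/h_0)\mathbb B$ for $0<h\le h_0$.

For $h=h_0/2,h_0/4,\dots$, apply Lemma 2(a) to $C_h$. Stop as soon as
$$Gz-mha\in K\qquad\text{or}\qquad v(m^2E)\le2^{-m}.$$
In the first case $(z+mC_h)/(m+1)\subseteq C_0$, so $v(C_h)\le eV(G)$. In either case
$$\ell\,v(C_h)\le\max\{e\ell V(G),1\}. \tag{3}$$

*Step 2: the search stops.* Let $\Delta=\min_{|\theta|=1}F(G\theta)$, attained at $\theta^*$. We claim that the search stops once $h\le|\Delta|/(3m^3)$.

If $\Delta>0$, then $C_h\subseteq(h/\Delta)\mathbb B$ and the second test passes. If $\Delta<0$, then $\theta^*\in C_h$, so $z'=z-(\theta^*-z)/m^2$ lies in $C_h$. Since $z=(\theta^*+m^2z')/(1+m^2)$, convexity gives
$$F(Gz)\le\frac{\Delta+m^2h}{1+m^2}<-mh,$$
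and the first test passes.

We bound $|\Delta|$ from below as in smoothed analysis [16]. Write $G=G_\perp+aw^{\mathsf T}$, where $w=G^{\mathsf T}a$ is standard Gaussian and independent of $G_\perp$. The map $c\mapsto F(G_\perp c)$ is the support function of a compact convex set $\mathcal A$, and $F(Gc)=F(G_\perp c)-\langle w,c\rangle$. Hence $|\Delta|=\operatorname{dist}(w,\partial\mathcal A)$.

Convex sets in $\mathbb R^m$ have Gaussian surface area at most $4m^{1/4}$ [17]. Applying this to the inner and outer parallel sets of $\mathcal A$ gives $\mathbb P(|\Delta|\le t)\le8m^{1/4}t$. Also $\mathbb Eh_0\le1+4m^{3/2}R$. Therefore $H=\log h_0+\max\{0,\log(1/|\Delta|)\}$ has the stated tail, and $\log(h_0/h)=O(H+\log m)$.

*Step 3: forward and reverse runs.* We use linked importance sampling [18]. Let $I=m\log_2(h_0/h)$, $n=2I$, and $B_i=C_{h_02^{-i/m}}$ for $0\le i\le I$. By (2), the ratios $v_i=v(B_{i+1})/v(B_i)$ are at least $1/2$. Equip each $B_i$ with the kernel of Lemma 2(b), using $\eta=1/(8nI)$ and $\delta=\eta h/(2mh_0)$.

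To *expand* a point in $B_i$, put it at a uniform position in a list of length $n$, and fill the list by running the kernel in both directions. Let $N_i$ be the number of entries in $B_{i+1}$.

- A *forward run* starts at a uniform point of $B_0$. For $i=0,\dots,I-1$, it expands its point in $B_i$ and moves to a uniform entry among those in $B_{i+1}$. It fails if $N_i=0$.
- A *reverse run* starts at a given point of $B_I$. For $i=I-1,\dots,0$, it expands its point in $B_i$ and moves to a uniform entry of the list.

In both cases put $W=\prod_i(N_i/n)$.

Let $\Pi_i$ be the measure on lists given by the stationary chain with marginal $v|_{B_i}$. Start a forward stage from $v|_{B_i}$ and weight it by $N_i/n$. By reversibility, the list $x$, its incoming position $j$ and its outgoing position $j'$ have joint measure
$$n^{-2}\,\mathbf 1\{x_{j'}\in B_{i+1}\}\,\Pi_i(dx).$$
A reverse stage started from $v|_{B_{i+1}}$ gives the same measure. Let $c$ be the endpoint of the forward run. Composing the stages yields, for $\varphi\ge0$,
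$$\mathbb E_{\rm fwd}[W\varphi(c,W)]=\int_{B_I}\mathbb E_{\rm rev}[\varphi(c,W)\mid c]\,v(dc). \tag{4}$$

An $\ell$-proposal makes a forward run. If $c\in C_0$ and $0<|c|\le2^{-1/m}$, it returns $c/|c|$ with probability $\ell W/(1+\ell W)$. By (4), its output measure is $\ell b\,\sigma$ on $\Theta_G$, where
$$b(\theta)=\tfrac12\,\mathbb E_{\rm rev}\Big[\frac1{1+\ell W}\Big].$$
Here the reverse run starts at $|c'|\theta$, with $c'$ uniform in $2^{-1/m}\mathbb B$. This formula also supplies the $b(\theta)$-coin.

*Step 4: the lower bound on $b$.* The starting point of this reverse run is at distance at least $h/(2mh_0)\ge\delta$ from $\partial B_I$. Since $B_i\supseteq(h/h_0)\mathbb B$, a uniform point of $B_i$ is within $\delta$ of $\partial B_i$ with probability at most $m\delta h_0/h\le\eta$. So, except with probability $2\eta nI=1/4$, we can couple all newly generated entries to independent uniform points.

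For independent uniform points, the $N_i$ are independent with law $1+\operatorname{Bin}(n-1,v_i)$. The mean of $W$ is then at most $\prod_i(v_i+1/n)\le e\,v(C_h)$. By Markov's inequality, the actual run has $W\le11v(C_h)$ with probability at least $1/2$. Together with (3), this gives $b(\theta)\ge1/(4(12+30\ell V(G)))$, which implies (1). ∎

**Definition 3 (Parameters, doubled cone).** Let $D$ be an integer exceeding a large absolute constant, and put
$$m=8D^3,\qquad M=3D,\qquad N=2c_0D,\qquad y=D^8.$$
For $|q|\le1/D$, let $\alpha_\pm=\sqrt{(1\pm q)/2}$ and
$$K_q=\{(x,x')\in\mathbb R^{2d}:\ \alpha_+x+\alpha_-x'\in K,\ \ \alpha_+x-\alpha_-x'\in K\}.$$
If $\theta,\theta'$ are unit vectors with $\langle\theta,\theta'\rangle=q$, then $(G\theta,G\theta')$ has the law of $(\alpha_+x+\alpha_-x',\ \alpha_+x-\alpha_-x')$ under $\gamma$.

**Lemma 4 (Properties of the doubled cone).** The cone $K_q$ satisfies Assumption 1 with direction $(a,0)$ and bound $4R$. One query to it costs two queries to $K$, and
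$$\gamma(K_q)\le e^2\max\{p,e^{-D}\}^2. \tag{5}$$
For independent $\theta,\theta'\sim\sigma$, we have $\pi_D:=\mathbb P(|\langle\theta,\theta'\rangle|>1/D)\le2e^{-4D}$.

*Proof.* The function $F$ for $K_q$ is $\max_\pm F(\alpha_+x\pm\alpha_-x')/\alpha_+$, and $\alpha_+\ge1/2$. This gives the bound $4R$.

Gaussian hypercontractivity [19] states that $\mathbb E[f(X)g(X')]\le\|f\|_{1+|q|}\|g\|_{1+|q|}$ for $q$-correlated standard Gaussian vectors. Thus $\gamma(K_q)\le p^{2/(1+|q|)}\le\max\{p,e^{-D}\}^{2-2/D}$, which gives (5). The last claim is the spherical cap bound $\mathbb P(|\langle\theta,\theta'\rangle|>t)\le2e^{-mt^2/2}$. ∎

The sampler has to guess the size of $p$, and it must remain exact when the guess is wrong. The next two lemmas attach to each guess a weight $s^M$ that is tiny when the guess is too small.

**Lemma 5 (Pilot coin).** For $0<u\le e^D$ there is a number $s=s(u)$ such that an $s$-coin costs $\operatorname{poly}(D,\log R)$ expected queries, and
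$$s\ge1-9c_0up,\qquad s\le\tfrac12\ \text{ whenever }up\ge1.$$

*Proof.* Let $\bar A$ be the success probability of a $u$-proposal with a fresh matrix $G$, and put $s=(1-\bar A)^{9c_0}$. The coin shows heads when $9c_0$ independent proposals all fail. By (1), $\bar A\le up$, which gives the first bound.

If $up\ge1$, then $p\ge e^{-D}$, and Lemma 4 gives $\mathbb EV^2\le e^2p^2+2e^{-4D}\le8p^2$. By (1) and the Cauchy–Schwarz inequality,
$$\bar A\ge\frac u{c_0}\,\mathbb E\frac V{1+uV}\ge\frac u{c_0}\cdot\frac{p^2}{p+8up^2}\ge\frac1{9c_0}.$$
Hence $s\le1/e$. ∎

**Lemma 6 (From races to a weighted trial).** Let $0<u\le e^D$ and $|q|\le1/D$. Put $\mu=u^2/(8M)$ and $\omega=\frac14(1+2/M)^{-M}$. There is a trial with output measure $\omega\mu s^M\gamma|_{K_q}$. In expectation it uses $O(D^2)$ flips of the $s$-coin and $O(D^2)$ races for measures $\mu'\gamma|_{K_q}$ with $\mu'\le e^{2D}$.

*Proof.* Let $\rho=\mu\gamma(K_q)$. A race for $\mu\gamma|_{K_q}$, with $\bot$ treated as failure, has output measure $\mu\gamma|_{K_q}/(1+\rho)$. It suffices to thin it by an $\omega s^M(1+\rho)$-coin.

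A race for $2^{-j}\mu\gamma|_{K_q}$ supplies a coin with probability $a_j=2^{-j}\rho/(1+2^{-j}\rho)$. Telescoping gives
$$1+\rho=\frac1{1-a_M}\prod_{j=1}^M(1+a_j).$$

We claim that $s(1+a_j)\le1+1/M$. If $up\ge1$, this follows from $s\le1/2$. Otherwise $\max\{p,e^{-D}\}\le1/u$, and (5) gives $a_j\le\rho\le1/M$.

We can flip an $s(1+a_j)/2$-coin directly. Lemma 1(b) turns $O(M)$ such flips into an $s(1+a_j)/(1+2/M)$-coin. Since $\rho\le e^{2D}\le2^M$, we have $1-a_M\ge1/2$, so Lemma 1(c) gives a $1/(4(1-a_M))$-coin. All $M+1$ of these coins show heads with probability $\omega s^M(1+\rho)$. ∎

**Lemma 7 (One level of the recursion).** Let $0<\lambda\le e^{D/2}$. A race for $\lambda\gamma|_K$ can be simulated using, in expectation, $\operatorname{poly}(D,\log R)$ queries and at most $1/D$ races for measures $\mu'\gamma|_{K_q}$ with $|q|\le1/D$ and $\mu'\le e^{2D}$.

*Proof.* We repeat independent rounds until one returns a point or $\bot$. Let $\beta=1/(1+2c_0)$. A round draws $k$ uniformly from $\{0,\dots,D\}$ and sets
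$$\ell=2^{-k}\lambda,\qquad u=y\ell\le e^D,\qquad s=s(u),\qquad t=\beta\ell/8.$$
We show that, given $k$, its output measure is
$$t\,s^M\big(\lambda^{-1}\delta_\bot+\gamma|_K\big). \tag{6}$$
For every $k$, this is proportional to the law of the required race.

Write $b=b_{G,\ell}$, and let $A=\ell\int_{\Theta_G}b\,d\sigma$ be the success probability of an $\ell$-proposal given $G$. The round realises the two terms of the identity
$$1=(1-A)^N+A\sum_{i=0}^{N-1}(1-A)^i. \tag{7}$$
It takes one of the following branches, and fails with the remaining probability.

- *Branch 0*, with probability $t/\lambda$. Thin by an $s^M$-coin and return $\bot$.
- *Branch 1*, with probability $1/4$. Thin by an $s^M$-coin. Draw $G$ and obtain $\theta$ from an $\ell$-proposal. Thin by a $\beta(1-A)^N/(2b(\theta))$-coin and return $G\theta$.
- *Branch 2*, with probability $t\ell N\pi_D$. Thin by an $s^M$-coin. Draw $\theta,\theta'\sim\sigma$ conditioned on $|\langle\theta,\theta'\rangle|>1/D$, and draw $G$. Fail unless $G\theta,G\theta'\in K$.
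- *Branch 3*, with probability $t\ell N/(\omega\mu)$. Draw $\theta,\theta'\sim\sigma$, put $q=\langle\theta,\theta'\rangle$, and fail if $|q|>1/D$. Obtain $(x,x')$ from Lemma 6. Draw $G$ conditioned on $G\theta=\alpha_+x+\alpha_-x'$ and $G\theta'=\alpha_+x-\alpha_-x'$.

Branches 2 and 3 end in the same way. Draw $i$ uniformly from $\{0,\dots,N-1\}$, thin by a $b(\theta')(1-A)^i$-coin, and return $G\theta$. Branch 3 has probability $O(D^2/y^2)$, and for large $D$ every branch has probability at most $1/4$.

*The coin in Branch 1.* We first show that $(1-A)^N\le2c_0b(\theta)$. If $\ell V\le1$, then (1) gives $2c_0b\ge1$. If $\ell V>1$, then (1) gives $A\ge1/(2c_0)$, and so
$$(1-A)^N\le e^{-D}\le1/\ell\le2c_0b.$$
Lemma 1(a) therefore gives a coin with probability $g=b/(b+(1-A)^N)\ge\beta$. The product of a $(1-g)$-coin and a $\beta/(2g)$-coin has the required probability. It costs $O(1/b)=O(1+\ell V)$ expected flips of the two original coins.

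*The output measure.* Let $\varphi\ge0$ vanish outside $K$, and take expectations over independent $G$ and $\theta\sim\sigma$. Branch 1 contributes
$$ts^M\,\mathbb E[(1-A)^N\varphi(G\theta)]$$
to the integral of $\varphi$. Before their last step, Branches 2 and 3 together produce $(G,\theta,\theta')$ with measure
$$t\ell Ns^M\,\mathbf 1\{G\theta,G\theta'\in K\}\,\gamma(dG)\sigma(d\theta)\sigma(d\theta'). \tag{8}$$
After the last step and integration over $\theta'$, they contribute
$$ts^M\,\mathbb E\Big[A\sum_{i<N}(1-A)^i\,\varphi(G\theta)\Big].$$
By (7), the two contributions add up to $ts^M\int\varphi\,d\gamma$. With Branch 0, this proves (6).

*The number of races.* Let $\varepsilon=1/(18c_0My)$. By Lemma 5, $s^M\ge1/2$ whenever $\ell p\le\varepsilon$. For large $D$ we have $2^{-D}\lambda\le\varepsilon$. So either $\lambda p\le\varepsilon$, in which case take $k=0$, or some $k\le D$ has $\varepsilon/2<\ell p\le\varepsilon$. For this $k$, the mass of (6) is at least $\beta\varepsilon/32$.

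The expected number of rounds is therefore $O(D^2y)$. By Wald's identity, the expected number of races used is
$$O(D^2y)\cdot O(D^2/y^2)\cdot O(D^2)=O(D^{-2}),$$
which is at most $1/D$ for large $D$.

*The number of queries.* Pilot coins are covered by Lemma 5. Every other operation on a matrix $G$ costs $\operatorname{poly}(D,H(G))$.

In Branch 1 this cost is integrated against $s^M(1+\ell V(G))\gamma(dG)$. This measure has mass at most $2$, because $\ell p>1$ implies $s^M\le2^{-3D}$. In Branches 2 and 3 it is integrated against the $G$-marginal of (8), which has mass at most $1$. Both measures have density at most $e^{2D}$ with respect to $\gamma$. They therefore give $\{H>h\}$ mass at most
$$\min\{2,\ 13m^2Re^{2D-h/2}\}.$$
Hence a round costs $\operatorname{poly}(D,\log R)$ expected queries. ∎

**Theorem 1 (Exact races for convex cones).** Under Assumption 1, for every $\lambda>0$, a race for $\lambda\gamma|_K$ can be simulated exactly with $\operatorname{poly}(\log(2+\lambda),\log R)$ expected membership queries, in every dimension.

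*Proof.* Choose $D=O(\log(2+\lambda))$ as in Lemma 7. Simulate each race that the lemma requests by the same procedure, with $4D$ in place of $D$. A call at depth $i$ has parameters $4^iD$ and $4^iR$, and each of its queries costs $2^i$ queries to $K$.

Let $\mathsf A_j$ be the version in which calls at depth $j$ are answered by ideal races at no cost. By induction and Lemma 7, $\mathsf A_j$ is exact. Its expected number of calls at depth $i\le j$ is at most
$$\prod_{l<i}(4^lD)^{-1}=D^{-i}2^{-i(i-1)}.$$

The actual algorithm agrees with $\mathsf A_j$ until the first call at depth $j$. The probability of such a call tends to zero. Hence the actual algorithm terminates almost surely and has exactly the required law. By monotone convergence, its expected cost is at most
$$\sum_{i\ge0}2^i\,2^{-i(i-1)}\operatorname{poly}\big(4^iD,\log(4^iR)\big)\le\operatorname{poly}(D,\log R).\qquad∎$$

**Corollary 1 (Gaussians conditioned on cones).** Suppose also that $K$ contains the ball of radius $\varrho\le1$ about $a$. Then an exact sample from $\gamma|_K/p$ takes $\operatorname{poly}(\log\frac2{p\varrho})$ expected queries, without knowledge of $p$ or $\varrho$.

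*Proof.* Gaussian concentration gives, for any Borel set $E$,
$$\mathbb E\operatorname{dist}(\xi,E)\le\sqrt{2\log(1/\gamma(E))}. \tag{9}$$
Since $F\le\operatorname{dist}(\cdot,K)/\varrho$, we may take $R=2+\sqrt{2\log(1/p)}/\varrho$. Run races with $\lambda=1,2,4,\dots$ until one returns a point. Each race with $\lambda\ge1/p$ does so with probability at least $1/2$. ∎

## Proof of polynomial runtime for unimodal ratios

**Assumption 2 (Regular scale mixture).** $P$ is the law of $e^T\xi$, where $T$ is independent of $\xi$ and has a known density $g$. We assume that $P$ is *$L$-regular* for some $L\ge1$. This means that for every integer $k\ge1$ there is an interval $I_k\subseteq[-Lk,Lk]$ such that $\mathbb P(T\notin I_k)\le2^{-k}$ and $\log g$ is $Lk$-Lipschitz on $I_k+[-1,1]$.

For the Student-$t$ law with $\nu\ge1$ degrees of freedom, $\nu e^{-2T}$ is $\chi^2_\nu$ and $(\log g)'(t)=\nu(e^{-2t}-1)$. Chi-square tail bounds give $L=O(\nu)$. For the multivariate Laplace law, $e^{2T}$ is a standard exponential variable and $L=O(1)$.

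**Assumption 3 (Unimodal ratio, near-modal point).** We can evaluate a unimodal Borel function $f:\mathbb R^d\to[0,1]$, and $Q=fP/Z$ with $Z=\int f\,dP$ unknown. Let $S_j=\{f\ge2^{-j}\}$. We are given an interior point $x_0$ of $S_1$. Its *condition number*, which need not be known, is
$$\kappa=(2+|x_0|)\,(1+\mathbb E\psi(\xi)),\qquad\text{where }\psi(x)=\inf\{h>0:x_0+x/h\in S_1\}.$$

Since $\sup f\ge1/2$, we have $\log(1/Z)\le D_\infty+\log2$. The next lemma bounds $\kappa$ without reference to the dimension. The quantity $w$ in it corresponds to the superlevel-set width used in [2].

**Lemma 8 (Bound on the condition number).** Suppose $S_1$ contains the ball of radius $\varrho\le1$ about $x_0$, and let $w=P(S_1)$. Then
$$\log\kappa=O\Big(L\log\frac2w+\log\frac{2+|x_0|}\varrho\Big).$$

*Proof.* Let $k=\lceil\log_2(2/w)\rceil$. Some $t\in I_k$ has $\gamma(e^{-t}S_1)\ge w/2$. The function $\psi$ is subadditive and $(1/\varrho)$-Lipschitz, and it is at most $e^{Lk}(1+|x_0|/\varrho)$ on $e^{-t}S_1$. By (9),
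$$\mathbb E\psi(\xi)\le e^{Lk}(1+|x_0|/\varrho)+\sqrt{2\log(2/w)}/\varrho.\qquad∎$$

**Lemma 9 (Reduction to cones).** For every integer $k\ge1$ there is a trial whose output measure is a multiple of $Q$ and which uses $\operatorname{poly}(L,k,\log\kappa)$ expected evaluations. If $1/2\le2^kZ\le2$, its success probability is at least an absolute constant.

*Proof.* *Step 1: a scale made from Gaussian coordinates.* Let $n=\lceil C_1L^2k^3\rceil$ with $C_1$ large, and define the convex cone
$$\Gamma=\{w\in\mathbb R^n:\ w_1>0,\ |(w_2,\dots,w_n)|\le w_1/n\}.$$
It has $\gamma(\Gamma)\ge n^{-O(n)}$. For Gaussian $w$ conditioned on $\Gamma$, let $\chi$ be the density of $U=\log(\sqrt n/w_1)$.

The variable $U$ is the sum of $\log(\sqrt n/|w|)$ and an independent variable in $[0,n^{-2}]$. The first summand has a unimodal density proportional to $\exp(-nt-ne^{-2t}/2)$. By Stirling's formula, this density has order $\sqrt n$ on $[-2/\sqrt n,2/\sqrt n]$, which contains its mode. Consequently
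$$\chi(t)\ge c\sqrt n\ \ \text{ for }|t|\le n^{-1/2},\qquad\sum_{i\in\mathbb Z}\chi(t-i/\sqrt n)\le C\sqrt n\ \ \text{ for all }t.$$
Chi-square concentration also gives $\mathbb P(|U|>1/(2Lk))\le2^{-k}$.

*Step 2: an envelope.* Let $t_i$ range over the points of $n^{-1/2}\mathbb Z$ within $n^{-1/2}$ of $I_k$. Put $g_i=C_2g(t_i)/\sqrt n$ and $\bar g(t)=\sum_ig_i\chi(t-t_i)$. For a suitable constant $C_2$, the Lipschitz assumption gives $g\le\bar g$ on $I_k$, and $\sum_ig_i=O(1)$.

The terms of $\bar g(t)$ with $|t-t_i|\le1/(2Lk)$ sum to $O(g(t))$. The other terms have total integral $O(2^{-k})$.

Define measures on pairs $(t,z)$ by
$$\nu_0=(2^{-k}+\mathbf 1\{t\notin I_k\})\,g(t)\,dt\,\gamma(dz),$$
$$\nu_{ij}=2^{1-j}g_i\,\chi(t-t_i)\,\mathbf 1\{e^tz\in S_j\}\,dt\,\gamma(dz),\qquad1\le j\le k.$$
We have
$$f-2^{-k}\le\sum_{j=1}^k2^{1-j}\mathbf 1_{S_j}\le4f.$$
So $\nu=\nu_0+\sum_{i,j}\nu_{ij}$ dominates $f(e^tz)g(t)\,dt\,\gamma(dz)$, and $|\nu|=O(Z+2^{-k})$. One evaluation of $f$ gives the density of $\nu$ at a point.

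*Step 3: races for the components.* A race for $2^k\nu_0$ needs no evaluations. For the others, put $s_i=e^{t_i}\sqrt n$ and
$$K_{ij}=\{(z,w)\in\mathbb R^d\times\Gamma:\ s_iz/w_1\in S_j\}.$$
This is a convex cone, and a membership query costs one evaluation. The map $(z,w)\mapsto(t_i+\log(\sqrt n/w_1),z)$ sends $2^{1-j}g_i\,\gamma|_{K_{ij}}/\gamma(\Gamma)$ to $\nu_{ij}$.

The vector $(x_0/s_i,e_1)$ is interior to $K_{ij}$. Adding $h$ times this vector to $(z,w)$ gives a point of $K_{ij}$ whenever
$$h>(n+1)|w|+s_i\psi(z)+\psi(-w_1x_0).$$
By Jensen's inequality, $\psi(\pm x_0)\le\sqrt{2\pi}\,|x_0|\,\mathbb E\psi(\xi)$. After normalising the vector, Assumption 1 holds with $\log R=O(Lk+\log n+\log\kappa)$. Theorem 1 therefore gives a race for $2^k\nu_{ij}$ at cost $\operatorname{poly}(L,k,\log\kappa)$.

*Step 4: combining the races.* Run all the races independently, and fail unless exactly one returns a point. That point has output measure $2^k\nu/\Pi$, where
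$$\Pi=(1+2^k|\nu_0|)\prod_{i,j}(1+2^k|\nu_{ij}|)\le e^{2^k|\nu|}.$$
Thin by the density of $f(e^tz)g(t)\,dt\,\gamma(dz)$ with respect to $\nu$, and return $e^tz$. The output measure is $(2^kZ/\Pi)\,Q$. If $1/2\le2^kZ\le2$, then $\Pi=O(1)$. ∎

**Theorem 2 (Polynomial runtime in any dimension).** Under Assumptions 2 and 3, there is an algorithm that is given $P$ and $x_0$, returns an exact sample from $Q$, and evaluates $f$ at most
$$\operatorname{poly}\big(L,\ D_\infty[Q\|P],\ \log\kappa\big)$$
times in expectation. The polynomial does not depend on $d$.

*Proof.* In phase $j=1,2,\dots$, run the trials of Lemma 9 for $k=1,\dots,j$, and return the first output. It has law $Q$, whichever trial produces it.

Let $k^*=\max\{1,\lfloor\log_2(1/Z)\rfloor\}$, so that $k^*=O(1+D_\infty)$ and $1/2\le2^{k^*}Z\le2$. Each phase $j\ge k^*$ succeeds with probability at least an absolute constant. Phase $j$ costs $\operatorname{poly}(L,j,\log\kappa)$, and summing over the phases gives the bound. ∎

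In particular, let $f$ be the indicator of a convex set $S$ containing the ball of radius $\varrho\le1$ about $x_0$. By Lemma 8, the runtime is polynomial in $L$, $\log(1/P(S))$ and $\log((2+|x_0|)/\varrho)$.

The interior point cannot be replaced by a mode. A planar wedge of measure $Z$, with apex at the origin and a hidden direction, takes order $1/Z$ evaluations to find.

## Proof of linear runtime for symmetric unimodal ratios

**Assumption 4 (Power-law scale, symmetric ratio).** $P$ is the law of $S\xi$, where $S>0$ is independent of $\xi$. For known $\tau>0$ and $\Lambda\ge1$,
$$\Lambda^{-1}s^\tau\le\mathbb P(S\le s)\le\Lambda s^\tau\qquad\text{for }0<s\le1.$$
We can evaluate the normalised ratio $r=dQ/dP$. It is Borel, unimodal and bounded, with $r(x)=r(-x)$. Thus $r(0)=e^{D_\infty}$.

The multivariate Laplace law has $\tau=2$. In this section, constants may depend on $\tau$ and $\Lambda$ only.

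**Definition 4 (Coordinates in a section).** Let $m=\lfloor\tau\rfloor+2$, and let $\mu$ be the law of $S\theta$ on $\mathbb R^m$, with $\theta\sim\sigma$ independent of $S$. If $c\sim\mu$, then $Gc\sim P$. Put $r_G(c)=r(Gc)$ and $\bar c=c/\max\{1,|c|\}$. Since $r_G$ is non-increasing along rays, $r_G(c)\le r_G(\bar c)$.

The next lemma is a version of Lenstra's rounding procedure [20] that uses membership queries.

**Lemma 10 (Enclosing parallelepipeds).** Let $C_1\subseteq\dots\subseteq C_J\subseteq\mathbb B$ be symmetric convex sets containing $\eta e_1,\dots,\eta e_m$, for a known $\eta>0$. With $O(J+\log(1/\eta))$ membership queries, we can deterministically find parallelepipeds $E_j$ with $C_j\subseteq E_j\subseteq4mC_j$.

*Proof.* Maintain a matrix $B$ with columns in the current set $C_j$, starting from $B=\eta I$. Query $Bq$ for each of the $O(1)$ vectors $q\in m^{-1}\mathbb Z^m$ with $\|q\|_\infty=2$. If some $Bq$ lies in $C_j$, use it to replace a column $i$ with $|q_i|=2$, and repeat. Otherwise output $E_j=B[-4,4]^m$ and pass to the next set.

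Each replacement doubles $|\det B|$, which never exceeds $1$. There are thus at most $m\log_2(1/\eta)$ replacements in total.

The set $C_j$ contains the image under $B$ of the unit $\ell_1$ ball, so $E_j\subseteq4mC_j$. If $C_j\not\subseteq E_j$, some $x\in C_j$ has $\|B^{-1}x\|_\infty=4$. Round $B^{-1}x/2$ to the nearest $q\in m^{-1}\mathbb Z^m$. Then $\|q\|_\infty=2$ and $\|q-B^{-1}x/2\|_1\le1/2$. Convexity gives $Bq\in C_j$, contradicting the stopping rule. ∎

**Lemma 11 (A trial within a section).** For every $G$, we can deterministically compute a number $W(G)\ge1$ with $O(1+D_\infty)$ evaluations, such that
$$W(G)\le1+4\int r_G\big(\bar c/(4m)\big)\,\mu(dc). \tag{10}$$
With $O(1+D_\infty)$ expected evaluations, we can simulate a trial with output measure $r_G\,\mu/(1+W(G))$.

*Proof.* Let $\eta_n=e^{-C(D_\infty+n+1)}$ with $C$ large, and let $y_n=\min_ir_G(\eta_ne_i)$. The sequence $y_n$ is non-decreasing. Put
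$$h_0=\min\{r_G,y_0\},\qquad h_n=\min\{r_G,y_n\}-\min\{r_G,y_{n-1}\}\quad(n\ge1).$$
Each $h_n$ is a non-decreasing function of $r_G$, so $h_n(c)\le h_n(\bar c)$.

The symmetric convex set $\{r_G>y_n\}$ omits a point of norm $\eta_n$. It therefore lies in a centred slab of half-width $\eta_n$. For $c\sim\mu$, each of $c$ and $\bar c$ lies in a given centred slab of half-width $\varepsilon\le1/4$ with probability at most
$$\mathbb P(S\le\sqrt\varepsilon)+\mathbb P(|\theta_1|\le\sqrt\varepsilon)=O(\varepsilon^{\tau/2}+\varepsilon^{1/2}). \tag{11}$$
Hence $\sum_nh_n=r_G$ holds $\mu$-almost everywhere. We now construct envelopes $u_n\ge h_n$ on $\mathbb B$.

For $n=0$, take $u_0=1$ if $y_0\le1$. Otherwise apply Lemma 10 to the sets $\mathbb B\cap\{r_G\ge2^{-j}y_0\}$ for $1\le j\le\lceil\log_2y_0\rceil$, and put
$$u_0=1+\sum_j2^{1-j}y_0\mathbf 1_{E_j}.$$
Then $h_0(c)\le u_0(c)\le1+4r_G(c/(4m))$ on $\mathbb B$. Define $W=\int u_0(\bar c)\,\mu(dc)$, which satisfies (10).

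For $n\ge1$, take $u_n=0$ if $y_n=y_{n-1}$. Otherwise $\mathbb B\cap\{r_G>y_{n-1}\}$ contains all the points $\eta_ne_i$. Lemma 10 encloses it in a parallelepiped $E$ using $O(D_\infty+n)$ evaluations, and we put $u_n=e^{D_\infty}\mathbf 1_E$. The set $E$ lies in a centred slab of half-width $4m\eta_{n-1}$. For large $C$, (11) gives
$$W_n:=\int u_n(\bar c)\,\mu(dc)\le2^{-n}.$$

The trial chooses $n=0$ with probability $W/(1+W)$, and each $n\ge1$ with probability $2^{-n}/(1+W)$. In the second case it computes $u_n$ and continues with probability $2^nW_n$. It then draws $c$ from the law proportional to $u_n(\bar c)\mu(dc)$, and returns it with probability $h_n(c)/u_n(\bar c)$.

The output measure is $\sum_nh_n\mu/(1+W)=r_G\,\mu/(1+W)$. The expected cost is at most $O(1+D_\infty)+\sum_{n\ge1}2^{-n}O(D_\infty+n)=O(1+D_\infty)$. ∎

**Lemma 12 (No point makes a section heavy).** There is a constant $C_0$ such that, for every $d$, every $z\in\mathbb R^d$ and every unit vector $\theta$,
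$$\mathbb E[W(G)\mid G\theta=z]\le C_0.$$

*Proof.* In (10), write $\bar c=\bar S\theta'$, where $\bar S=\min\{S,1\}$ and $\theta'\sim\sigma$. Given $G\theta=z$, the vector $G\theta'$ has the law of $\langle\theta,\theta'\rangle z+|\theta'_\perp|\xi$, where $\theta'_\perp$ is the part of $\theta'$ orthogonal to $\theta$.

Anderson's inequality [21] states that translating a centred Gaussian cannot increase the probability of a symmetric convex set. Applying it to the superlevel sets of $r$ gives
$$\mathbb E[W\mid G\theta=z]\le1+4\,\mathbb E\,r(\varepsilon\bar S\xi),\qquad\varepsilon=|\theta'_\perp|/(4m).$$

For fixed $\varepsilon\in(0,1]$, Assumption 4 gives $\mathbb P(\varepsilon\bar S\le t)\le\Lambda^2\varepsilon^{-\tau}\mathbb P(S\le t)$ for all $t>0$. The function $s\mapsto\mathbb Er(s\xi)$ is non-increasing, so
$$\mathbb E[r(\varepsilon\bar S\xi)\mid\varepsilon]\le\Lambda^2\varepsilon^{-\tau}\,\mathbb Er(S\xi)=\Lambda^2\varepsilon^{-\tau}.$$
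Finally, $\mathbb E|\theta'_\perp|^{-\tau}$ is finite because $m-1>\tau$. ∎

**Theorem 3 (Linear runtime in any dimension).** Under Assumption 4, there is an algorithm that returns an exact sample from $Q$ and evaluates $r$ at most
$$C_{\tau,\Lambda}\,\big(1+D_\infty[Q\|P]\big)$$
times in expectation. The constant does not depend on $d$ or $Q$.

*Proof.* Draw $G$ and run the trial of Lemma 11. If it returns $c$, put $\theta=c/|c|$ and $z=G\theta$. The pair $(z,c)$ has output measure
$$r(|c|z)\,b(z,\theta)\,\gamma(dz)\,\mu(dc),\qquad\text{where }b(z,\theta)=\mathbb E\Big[\frac1{1+W(G)}\,\Big|\,G\theta=z\Big].$$
By Jensen's inequality and Lemma 12, $b\ge\beta:=1/(1+C_0)$ everywhere.

To flip a $b(z,\theta)$-coin, draw a fresh matrix $G'$ conditioned on $G'\theta=z$, and show heads with probability $1/(1+W(G'))$. Using Lemma 1(c), thin by a $\beta/(2b(z,\theta))$-coin and return $|c|z$.

The resulting trial has output measure $(\beta/2)Q$ and uses $O(1+D_\infty)$ expected evaluations. Repeating it until it succeeds takes $2/\beta$ trials on average. ∎
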